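# A Lower Bound for Every Agnostic Sample Compression Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Kontorovich constructed a compression scheme of size $k$ whose optimal agnostic rate is $\sqrt{k\log(n/k)/n}$. We determine the rate of every scheme that is slower than order $\sqrt{k/n}$. Let $d$ be the largest VC dimension of a class that the scheme can reconstruct from $n$ examples. If $d\ge 2k$ and $n$ is at least a constant times $k\log(ek)$, then the optimal excess risk and the uniform convergence rate are both of order $\sqrt{d/n}$. Neither condition can be dropped. The exact threshold for $d/k$ is $1.345\ldots$ for excess risk and $0.661\ldots$ for uniform convergence. As applications, we obtain tight rates for support vector and nearest neighbor compression.

## 1 Introduction

A sample compression scheme of size $k$ describes a classifier by at most $k$ training examples, which a reconstruction function $\rho$ decodes (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). By counting descriptions, one can compete with the best description in a sample of size $n$ with excess risk of order

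$$\sqrt{\frac{k\log(n/k)}{n}} \tag{1}$$

(Graepel et al., 2005). Hanneke and Kontorovich (2018) designed, for each $n$ and $k$, one reconstruction function for which (1) is optimal. This settles the worst case. It does not tell us whether a given scheme, such as the nearest neighbor rule, must pay all of the logarithm, part of it, or none.

Our main result (Section 2) is a lower bound for arbitrary $\rho$. Let $d_\rho(n)$ be the largest VC dimension of the set of classifiers that $\rho$ can reconstruct from a single list of $n$ examples. We show that every learning rule has worst-case excess risk at least of order

$$\sqrt{\frac{d_\rho(n)}{n}}, \tag{2}$$

provided that $d_\rho(n)\ge 2k$ and $n\ge ck\ln(ek)$. A matching upper bound holds for uniform convergence. So, up to an additive $\sqrt{k/n}$, one combinatorial parameter determines both rates, and empirical risk minimization is optimal for every scheme. We also show that a fixed scheme has no rate strictly between $n^{-1/2}$ and $\sqrt{\log(n)/n}$.

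Section 3 shows that both conditions are needed, and that our thresholds for $d_\rho(n)/k$ are exact. Section 4 computes the rates of some classical schemes. For instance, the nearest neighbor rule attains (1) already in $\mathbb R^4$ when $k$ is a fixed positive power of $n$. Section 5 treats order-dependent schemes.

Upper bounds for sample-dependent classes in terms of their complexity on a double sample go back to Gat (2001) and Cannon et al. (2002); see also Foster et al. (2019). Our upper bound is a routine instance of that method, and the contribution here is its converse. In a different direction, stability of the *compression function* removes the logarithm from the generalization gap of the selected classifier (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). Those results do not compare the selected classifier with the best available one.

## 2 Order-Independent Schemes

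Let $\mathcal Z=\mathcal X\times\{-1,+1\}$. A reconstruction function $\rho$ of size $k\ge1$ assigns a classifier $\mathcal X\to\{-1,+1\}$ to each multiset of at most $k$ examples, including the empty one. The examples $z_1,\dots,z_n$ *generate* the class

$$\mathcal H_\rho(z_1,\dots,z_n)=\big\{\rho(\{z_j:j\in S\}) : S\subseteq[n],\ |S|\le k\big\}.$$

Define

$$d_\rho(n)=\max_{z_1,\dots,z_n}\mathrm{vc}\big(\mathcal H_\rho(z_1,\dots,z_n)\big).$$

This is nondecreasing in $n$, and its limit $d_\rho(\infty)$ is the VC dimension of the range of $\rho$. For $n\ge k$, counting gives

$$d_\rho(n)\le\min\{n,\ k\log_2(en/k)\}. \tag{3}$$

Let $Z_{[n]}$ be an i.i.d. sample from $P$. Write $R(h;P)$ for the error probability of $h$ and $\hat R(h)$ for its error frequency on $Z_{[n]}$. We study

$$\mathcal E_{\rm uc}(n,\rho)=\sup_P\mathbf E\max_{h\in\mathcal H_\rho(Z_{[n]})}|\hat R(h)-R(h;P)|,$$

$$\mathcal E_{\rm ag}(n,\rho)=\inf_{\hat h}\sup_P\mathbf E\Big[R(\hat h;P)-\min_{h\in\mathcal H_\rho(Z_{[n]})}R(h;P)\Big].$$

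The infimum is over compression functions, that is, rules returning a member of $\mathcal H_\rho(Z_{[n]})$. These are the quantities of Hanneke and Kontorovich (2018) before the supremum over $\rho$ is taken.

We write $\mathcal E^*_{\rm ag}(n,\rho)$ when the infimum is over all learning rules, which may be randomized and may return any classifier. Considering empirical risk minimization gives

$$\mathcal E^*_{\rm ag}(n,\rho)\le\mathcal E_{\rm ag}(n,\rho)\le2\,\mathcal E_{\rm uc}(n,\rho). \tag{4}$$

We call these *the three rates*. We assume that singletons and the random variables above are measurable. All our lower bounds use finitely supported distributions.

The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants, and $c$ denotes a sufficiently large numerical constant. A subscript $\delta$ allows dependence on $\delta$.

We use the Sauer–Shelah lemma in the following form. A nonempty $F\subseteq\{-1,+1\}^d$ of VC dimension $v$ satisfies

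$$\log_2|F|\le v\log_2(ed/v)\le2\sqrt{vd}, \tag{5}$$

where the middle term is $0$ if $v=0$. We begin with the upper bound.

**Proposition 1.** *For every $\rho$ of size $k$ and every $n\ge k$,*

$$\mathcal E_{\rm uc}(n,\rho)\lesssim\sqrt{\frac{d_\rho(n)+k}{n}}.$$

*Proof.* By Jensen's inequality, we may replace $R(h;P)$ by the error frequency on a second, independent sample. Enlarge the class to the one generated by both samples. This class is unchanged when examples are swapped between the samples, so we may introduce random signs and condition on the examples. By chaining and the packing bound of Haussler (1995), a class of VC dimension $v$ has Rademacher averages $\lesssim\sqrt{(v+1)/n}$. Hence $\mathcal E_{\rm uc}(n,\rho)\lesssim\sqrt{(d_\rho(2n)+1)/n}$.

To bound $d'=d_\rho(2n)$, we use a grouping argument as in Bousquet et al. (2020). Split $2n$ examples into $4k$ groups of size at most $\lceil n/(2k)\rceil\le n/k$. Every compression set lies in the union of some $k$ groups. The generated class is therefore a union of at most $2^{4k}$ classes of VC dimension at most $d_\rho(n)$. By (5), $d'\le4k+2\sqrt{d_\rho(n)d'}$, and so $d'\le8k+4d_\rho(n)$. ∎

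The lower bounds involve two constants. Put $\theta(\alpha)=\log_2\frac1{1-e^{-\alpha}}$, and let

$$\theta_{\rm ag}=\theta(1/2)=1.345\ldots,\qquad\theta_{\rm uc}=\theta(1)=0.661\ldots.$$

**Theorem 2.** *Let $\delta>0$. For every $\rho$ of size $k$ and every $n\ge c_\delta k\ln(ek)$ with $d_\rho(n)\ge(\theta_{\rm ag}+\delta)k$,*

$$\mathcal E^*_{\rm ag}(n,\rho)\gtrsim_\delta\sqrt{\frac{d_\rho(n)}{n}}.$$

**Theorem 3.** *Let $\delta>0$. For every $\rho$ of size $k$ and every $n\ge c_\delta k\ln(ek)$ with $d_\rho(n)\ge(\theta_{\rm uc}+\delta)k$,*

$$\mathcal E_{\rm uc}(n,\rho)\gtrsim_\delta\sqrt{\frac{d_\rho(n)}{n}}.$$

Theorem 2, Proposition 1 and (4) give the following characterization.

**Corollary 4.** *Let $\rho$ have size $k$, let $n\ge ck\ln(ek)$, and let $\mathcal E$ be any of the three rates. Then*

$$\mathcal E(n,\rho)+\sqrt{\frac kn}\asymp\sqrt{\frac{d_\rho(n)+k}{n}}.$$

*If $d_\rho(n)\ge2k$, then $\mathcal E(n,\rho)\asymp\sqrt{d_\rho(n)/n}$.*

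Below the thresholds a weaker bound remains true. We will see that it too is the best possible.

**Theorem 5.** *For every $\rho$ of size $k$ with $d_\rho(\infty)\ge1$ and every $n\ge ck^2$,*

$$\mathcal E^*_{\rm ag}(n,\rho)\gtrsim\sqrt{\frac{\min\{d_\rho(\infty),\log n\}}{n}}.$$

With Proposition 1 and (3), this yields a dichotomy.

**Corollary 6.** *Fix a nonconstant $\rho$ and let $n\to\infty$. The three rates are $\Theta(n^{-1/2})$ if the range of $\rho$ has finite VC dimension, and $\Theta(\sqrt{\log(n)/n})$ otherwise. The constants here may depend on $\rho$.*

Before the proofs, we explain the difficulty. The definition of $d=d_\rho(n)$ supplies $n$ examples and $2^d$ compression sets whose reconstructions shatter $d$ points. A random sample of size $n$ misses a constant fraction of these examples. A typical compression set may thus be present with probability only $2^{-\Theta(k)}$. Moreover, the sets can overlap in such a way that all of them are usually absent together. The scheme of Hanneke and Kontorovich avoids this by letting its $k$ examples act on separate blocks. A general scheme has no such structure.

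Our remedy is to put extra mass on *one* suitably chosen compression set. We will show that its presence brings exponentially many others with it, whatever the overlaps are. The following lemma uses the change of measure known as planting (Achlioptas and Coja-Oghlan, 2008). Mossel et al. (2022) used the same device to prove the spread lemma of Alweiss et al. (2021).

**Lemma 7.** *For $\sigma\in\{-1,+1\}^d$, let $S_\sigma\subseteq[n]$ have size at most $k$. For $V\subseteq[n]$, put $F(V)=\{\sigma:S_\sigma\subseteq V\}$. Let $W$ contain each element of $[n]$ independently with probability $p\in(0,1)$. Then some $\tau\in\{-1,+1\}^d$ satisfies*

$$\mathbf E\log_2|F(S_\tau\cup W)|\ge d-k\log_2(1/p).$$

*Proof.* For $S\subseteq V$ we have $\mathbf P(S\cup W=V)=p^{-|S|}\mathbf P(W=V)$. Choose $\tau$ uniformly and independently of $W$. Then

$$\mathbf P(S_\tau\cup W=V)\le2^{-d}\,|F(V)|\,p^{-k}\,\mathbf P(W=V).$$

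Divide by $|F(V)|$ and sum over the sets $V$ with $F(V)\neq\emptyset$. This gives

$$\mathbf E\frac1{|F(S_\tau\cup W)|}\le2^{-d}p^{-k}.$$

By Jensen's inequality the claim holds on average over $\tau$, and hence for some $\tau$. ∎

Which patterns survive is random, and they need not shatter any prescribed set. The next lemma adapts the usual lower bound for VC classes (Anthony and Bartlett, 1999, Chapter 5) to this situation. Call a distribution $Q$ on $\mathcal Z$ *neutral* if its label is a fair coin independent of its instance.

**Lemma 8.** *Let $B\subseteq\mathcal X$ have $d$ points, where $1\le d\le n$. Let $Q$ be a finitely supported distribution on $\mathcal Z$, and let $\beta,\gamma\in(0,1)$. Let $Z'$ be an i.i.d. sample from $Q$ whose size is $\mathrm{Binomial}(n,1-\beta)$. Suppose that*

$$\mathbf E\,\mathrm{vc}\big(\mathcal H_\rho(Z')|_B\big)\ge\gamma d.$$

*Then $\mathcal E_{\rm uc}(n,\rho)\ge\frac{\beta\gamma^2}{32}\sqrt{d/n}$. If $Q$ is neutral, then also $\mathcal E^*_{\rm ag}(n,\rho)\ge\frac{\beta\gamma^2}{16}\sqrt{d/n}$.*

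*Proof.* Write $B=\{b_1,\dots,b_d\}$ and $\epsilon=\frac\gamma4\sqrt{d/n}$. For $\sigma\in\{-1,+1\}^d$, let $T_\sigma$ give mass $(1+\epsilon\sigma_iy)/(2d)$ to $(b_i,y)$, and let $P_\sigma=(1-\beta)Q+\beta T_\sigma$. With $\langle\sigma,h\rangle=\sum_i\sigma_ih(b_i)$, every classifier satisfies

$$R(h;P_\sigma)-(1-\beta)R(h;Q)=\frac\beta2-\frac{\beta\epsilon}{2d}\langle\sigma,h\rangle. \tag{6}$$

Choose $\sigma$ uniformly, and generate each example of $Z_{[n]}$ by first choosing its mixture component. The examples drawn from $Q$ form a sample $Z'$ as in the statement, independent of $\sigma$.

We first bound the best available classifier. Given $Z'$, let $I\subseteq[d]$ index a largest subset of $B$ shattered by $\mathcal H_\rho(Z')$. Choose a member of this class that agrees with $\sigma$ on $I$, as a function of $Z'$ and $(\sigma_i)_{i\in I}$ only. The coordinates outside $I$ contribute zero to its expected inner product with $\sigma$. Since $\mathcal H_\rho(Z')\subseteq\mathcal H_\rho(Z_{[n]})$,

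$$\mathbf E\max_{h\in\mathcal H_\rho(Z_{[n]})}\langle\sigma,h\rangle\ge\mathbf E|I|\ge\gamma d.$$

Next we bound an arbitrary learning rule $\hat h$. If $\sigma$ and $\sigma'$ differ in one coordinate, then convexity of relative entropy gives

$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le\frac{\beta\epsilon}d\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{4\epsilon^2}d.$$

By Pinsker's inequality, $P_\sigma^n$ and $P_{\sigma'}^n$ are at total variation distance at most $\epsilon\sqrt{2n/d}\le\gamma/2$. Conditioning on all coordinates of $\sigma$ but the $i$th shows that $\mathbf E[\sigma_i\hat h(b_i)]\le\gamma/2$. Therefore

$$\frac{\beta\epsilon}{2d}\,\mathbf E\Big[\max_{h\in\mathcal H_\rho(Z_{[n]})}\langle\sigma,h\rangle-\langle\sigma,\hat h\rangle\Big]\ge\frac{\beta\epsilon\gamma}4=\frac{\beta\gamma^2}{16}\sqrt{\frac dn}. \tag{7}$$

If $Q$ is neutral, then $R(h;Q)=1/2$ for all $h$. By (6), the left side of (7) is then the excess risk of $\hat h$ averaged over $\sigma$. This proves the second claim.

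For the first claim, let $\hat h$ minimize $\hat R(h)-(1-\beta)R(h;Q)$ over $\mathcal H_\rho(Z_{[n]})$. This is a learning rule because $Q$ does not depend on $\sigma$. By (6), the left side of (7) is at most $2\,\mathcal E_{\rm uc}(n,\rho)$ for this rule. ∎

*Proof of Theorems 2 and 3.* Set $\alpha=1/2$ for Theorem 2 and $\alpha=1$ for Theorem 3. Write $\theta=\theta(\alpha)$ and $d=d_\rho(n)$.

Fix examples $z_j=(x_j,y_j)$, $j\in[n]$, generating a class that shatters a set $B$ of $d$ points. For each pattern $\sigma$ on $B$, choose $S_\sigma\subseteq[n]$ of size at most $k$ whose reconstruction realizes $\sigma$. Define $F(V)$ as in Lemma 7. Let $v(V)$ be its VC dimension, with $v(V)=0$ if $F(V)$ is empty. The function $v$ is monotone and takes values in $[0,d]$.

Choose $\beta\in(0,1/4]$, depending only on $\delta$ and $\alpha$, so small that $p=1-e^{-\alpha(1-3\beta)}$ satisfies $\log_2(1/p)\le\theta+\delta/2$. Since $d\ge(\theta+\delta)k$,

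$$d-k\log_2(1/p)\ge\eta d,\qquad\text{where }\ \eta=\frac{\delta}{2(\theta+\delta)}.$$

Take $\tau$ from Lemma 7, and let $J\subseteq[n]$ be a set of exactly $k$ indices containing $S_\tau$. By (5) and Jensen's inequality,

$$\mathbf E\,v(J\cup W)\ge\frac{\big(\mathbf E\log_2|F(S_\tau\cup W)|\big)^2}{4d}\ge\frac{\eta^2d}4. \tag{8}$$

We define $Q$ through a sequence of independent trials. A trial does one of three things:

- with probability $\beta$, it is idle;
- with probability $\beta$, it picks a uniform index $j\in J$;
- with probability $1-2\beta$, it picks a uniform index $j\in[n]$.

A trial that picks $j$ outputs $z_j$ with probability $\alpha$, in which case we say that it *collects* $j$. Otherwise it outputs $(x_j,-y_j)$. Let $Q$ be the law of the output of a trial that is not idle. For $\alpha=1/2$, this distribution is neutral.

The first $n$ trials output a sample $Z'$ as in Lemma 8. Let $U_t$ be the set of indices collected in the first $t$ trials. Distinct indices are collected by distinct trials, so $\mathcal H_\rho(Z')|_B\supseteq F(U_n)$, even if some of the $z_j$ coincide.

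It remains to compare $U_n$ with $J\cup W$. Let $N$ be an independent Poisson variable with mean $(1-\beta)n$. The events $\{j\in U_N\}$ are independent, and each has probability at least $1-e^{-\alpha(1-\beta)(1-2\beta)}\ge p$. By monotonicity, (8) holds with $U_N$ in place of $W$.

We have $U_n\supseteq J\cup U_N$ unless $N>n$ or $J\not\subseteq U_N$. By Chebyshev's inequality and a union bound, these two events have total probability at most

$$\frac1{\beta^2n}+k\exp\Big(-\frac{\beta n}{4k}\Big).$$

This is at most $\eta^2/8$ when $n\ge c_\delta k\ln(ek)$. Hence $\mathbf E\,v(U_n)\ge\eta^2d/8$. Since $d\le n$ by (3), both theorems follow from Lemma 8 with $\gamma=\eta^2/8$. ∎

*Proof of Theorem 5.* Let $d=\min\{d_\rho(\infty),\lfloor\frac14\log_2n\rfloor\}$, and let $B$ be a set of $d$ points shattered by the range of $\rho$. Concatenate one compression set for each pattern on $B$. This gives a list of $m\le k2^d\le n^{3/4}$ examples generating a class that shatters $B$.

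Let $Q$ pick a uniform entry of the list and replace its label by a fair coin. Take $\beta=1/2$. Each entry is collected with probability $1/(4m)$ in each trial. So $Z'$ contains the whole list with probability at least $1-me^{-n/(4m)}\ge1/2$. Now apply Lemma 8 with $\gamma=1/2$. ∎

## 3 Schemes Below the Thresholds

We now show that the hypotheses of Theorems 2 and 3 cannot be relaxed. In this section $\mathcal X$ is infinite, and the schemes may depend on $n$.

**Theorem 9.** *Let $\delta>0$, $n\ge c_\delta k$ and $d\ge1$.*

*(a) If $d\le(\theta_{\rm ag}-\delta)k$, then some $\rho$ of size $k$ has $d_\rho(n)=d$ and $\mathcal E_{\rm ag}(n,\rho)\lesssim\sqrt{\min\{d,\log n\}/n}$.*

*(b) If $d\le(\theta_{\rm uc}-\delta)k$, then some $\rho$ of size $k$ has $d_\rho(n)=d$ and $\mathcal E_{\rm uc}(n,\rho)\lesssim\sqrt{\min\{d,\log n\}/n}$.*

Thus both thresholds are exact whenever $k/\log n\to\infty$, and below them Theorem 5 is tight.

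The case $d=k$ lies between the two thresholds. For $n\ge ck\ln(ek)$, part (a) and Theorem 3 give a scheme with

$$\mathcal E_{\rm ag}(n,\rho)\lesssim\sqrt{\frac{\log n}n}\qquad\text{and}\qquad\mathcal E_{\rm uc}(n,\rho)\gtrsim\sqrt{\frac kn}.$$

So the additive $\sqrt{k/n}$ in Corollary 4 is needed even to compare the two rates with each other.

*Proof of Theorem 9.* Take $\alpha=1/2$ in (a) and $\alpha=1$ in (b). Put $p=2^{-(\theta(\alpha)-\delta)}$, so that $2^dp^k\le1$. Define $\gamma>0$ by $p=1-e^{-\alpha}+3\gamma$.

We first find distinct $k$-subsets $S_\sigma\subseteq[n]$, for $\sigma\in\{-1,+1\}^d$, such that

$$\text{every }U\subseteq[n]\text{ with }|U|\le pn\text{ contains fewer than }n\text{ of them.} \tag{9}$$

For $n\ge4k$ we have $\binom nk\ge4^k\ge2^d$, so we may draw the sets uniformly without replacement. A fixed $U$ with $|U|\le pn$ contains at most a fraction $p^k$ of all $k$-subsets. It therefore contains $n$ of the chosen sets with probability at most $\binom{2^d}np^{kn}\le1/n!$. Since $2^n<n!$, some choice satisfies (9).

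Take distinct points $a_1,\dots,a_n,b_1,\dots,b_d$, and put $A=\{(a_j,+1):j\in[n]\}$. Let $g_\sigma$ equal $\sigma_i$ at $b_i$ and $-1$ elsewhere. Let $\rho$ map $\{(a_j,+1):j\in S_\sigma\}$ to $g_\sigma$, and every other multiset to the constant $+1$.

The range of $\rho$ has $2^d+1$ members and is generated by $A$. Hence $d_\rho(n)=d$, and Hoeffding's maximal inequality gives $\mathcal E_{\rm uc}(n,\rho)\lesssim\sqrt{d/n}$. To prove the bound $\sqrt{\log(n)/n}$, fix $P$ and put $w=P(A)$.

Suppose first that $w\le\alpha+\gamma$. Let $U$ be the set of $j$ such that $(a_j,+1)$ occurs in the sample. By concavity, and for $n\ge1/\gamma$,

$$\mathbf E|U|\le n\big(1-(1-w/n)^n\big)\le n(1-e^{-w})+1\le(p-\gamma)n.$$

The bounded differences inequality gives $\mathbf P(|U|>pn)\le e^{-2\gamma^2n}$. Outside this event, the generated class has at most $n$ members by (9).

Each $h$ in the range of $\rho$ has a constant loss $\ell_h\in\{0,1\}$ on $A$. Let $r_h$ be its error probability conditional on the complement of $A$ (zero if $w=1$). Let $\hat w$ be the fraction of the sample that lies in $A$. Then

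$$\hat R(h)-R(h;P)=\frac1n\sum_{t:Z_t\notin A}\big(\mathbb I[h(X_t)\ne Y_t]-r_h\big)+(\hat w-w)(\ell_h-r_h).$$

Condition on the positions and values of the examples in $A$. This fixes the generated class, and the summands are independent and centered. Hoeffding's maximal inequality now gives

$$\mathbf E\max_{h\in\mathcal H_\rho(Z_{[n]})}|\hat R(h)-R(h;P)|\le\sqrt{\frac{\ln(2n)}{2n}}+\frac1{2\sqrt n}+e^{-2\gamma^2n}\lesssim\sqrt{\frac{\log n}n}.$$

For $\alpha=1$ this covers every $P$, which proves (b). For $\alpha=1/2$ it bounds the excess risk of empirical risk minimization whenever $w\le1/2+\gamma$.

Suppose finally that $w>1/2+\gamma$. Every $g_\sigma$ errs on all of $A$, while the constant $+1$ is correct on all of $A$. So the constant, which is always available, has the smallest risk. It is also the unique empirical minimizer unless $\hat w\le1/2$, which has probability at most $e^{-2\gamma^2n}$. This proves (a). ∎

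The condition on the sample size is also of the right order. Below it, even the largest possible order of $d_\rho(n)$ does not force a slow rate.

**Theorem 10.** *If $4k\le n\le\frac14k\ln k$, then some $\rho$ of size $k$ has $d_\rho(n)\ge k\lfloor\log_2(n/k)\rfloor$ and*

$$\mathcal E_{\rm ag}(n,\rho)\le2e^{-\sqrt k},\qquad\mathcal E_{\rm uc}(n,\rho)\le\frac1{2\sqrt n}+2e^{-\sqrt k}.$$

*Proof.* We use the binary encoding of Hanneke and Kontorovich (2018), but require all blocks to be present. Let $r=\lfloor\log_2(n/k)\rfloor$. Take $k$ disjoint groups of examples, each indexed by $\{-1,+1\}^r$, and $kr$ further points. A compression set with one example from each group labels these $kr$ points by the concatenation of its indices, and all other points by $+1$. Any other multiset gives the constant $+1$. Since $k2^r\le n$, we have $d_\rho(n)\ge kr$.

Let the groups have masses $p_1,\dots,p_k$ under $P$. A Poisson variable with mean $2n$ is at least $n$ with probability at least $1/2$. So the probability that $Z_{[n]}$ meets every group is at most

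$$2\prod_{i=1}^k(1-e^{-2np_i})\le2\exp\Big(-\sum_{i=1}^ke^{-2np_i}\Big)\le2\exp(-ke^{-2n/k})\le2e^{-\sqrt k},$$

where the second step uses convexity. If the sample misses a group, it generates only the constant classifier. Both bounds follow. ∎

## 4 Geometric Schemes

Corollary 4 turns the rate of a scheme into a shattering problem. We solve this problem for three classical schemes on $\mathcal X=\mathbb R^D$.

The first two return $x\mapsto\mathrm{sign}\langle w,x\rangle$, with $\mathrm{sign}(0)=+1$. The *Perceptron* reconstruction takes $w=\sum_{(x,y)\in S}yx$. The *support vector* reconstruction takes the shortest $w$ with $y\langle w,x\rangle\ge1$ on $S$, or $w=0$ if there is none.

**Theorem 11.** *For either of these schemes, $D\ge2k$ and $n\ge ck\ln(ek)$, the three rates are*

$$\asymp\sqrt{\frac{\min\{D,\ k\log(n/k)\}}n}.$$

*Proof.* Homogeneous halfspaces have VC dimension $D$. Together with (3), this bounds $d_\rho(n)$ from above.

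For the lower bound, let $r=\min\{\lfloor D/k\rfloor,\lfloor\log_2(n/k)\rfloor\}\ge2$, and choose $k$ disjoint blocks of $r$ coordinates. For each block, list the $2^r$ sign vectors supported on it, all labeled $+1$. A choice of one vector per block consists of orthogonal vectors of equal length. In both schemes, $w$ is then a positive multiple of their sum. These choices shatter $kr$ coordinate vectors, so $d_\rho(n)\ge kr\ge2k$ and Corollary 4 applies. ∎

The *nearest neighbor* reconstruction (Hart, 1968) gives $x$ the label of the closest example in $S$, in Euclidean distance. Ties, and the empty set, give $+1$. If the $k$ prototypes may be placed anywhere, the VC dimension is of order $Dk\log k$ for $D\ge4$; see Anthony (2026), whose lower bound uses Csikós et al. (2019). Here all prototypes must come from one list of $n$ examples.

**Theorem 12.** *For the nearest neighbor scheme with $D\ge4$, $k\ge4$ and $n\ge ck\ln(ek)$, the three rates are*

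$$\asymp\sqrt{\frac{k\min\{D\log k,\ \log(n/k)\}}n}.$$

*Proof.* Put $\Lambda=\min\{D\log k,\log(n/k)\}$. We show that $d_\rho(n)\asymp k\Lambda$.

Goldberg and Jerrum (1995) proved that a class with $p$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $\Delta$, has VC dimension at most $2p\log_2(8e\Delta s)$. Here we may take $p=(D+1)k$, $s=k^2$ and $\Delta=2$. With (3), this gives $d_\rho(n)\lesssim k\Lambda$.

For the lower bound we use dyadic rectangles, following Pach and Tardos (2013), Kupavskii et al. (2016) and Csikós et al. (2019). We give the construction in full, because we must count the candidate prototypes.

Fix $L\ge1$. Let $\mathcal I$ be the set of the $L2^{L-1}$ pairs $(a,b)$ of binary strings with $|a|+|b|=L-1$. Let $C_{ab}$ consist of the pairs $(u,v)$ of strings of length $L$ such that $u$ begins with $a0$ and $v$ begins with $b0$. For $f:\mathcal I\to\{0,1\}$, let $N_f$ consist of the pairs $(u,v)$ satisfying

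$$u_j\oplus v_{L+1-j}=f(u_1\cdots u_{j-1},\ v_1\cdots v_{L-j}),\qquad j=1,\dots,L.$$

Each $v$ determines a unique $u$, so $|N_f|=2^L$. We claim that

$$N_f\cap C_{ab}\ne\emptyset\iff f(a,b)=0. \tag{10}$$

The forward implication is the equation with $j=|a|+1$. Conversely, if $f(a,b)=0$, the prefixes $a0$ and $b0$ satisfy that equation. Equations $j+1,\dots,L$ then successively determine the remaining bits of $u$, and equations $j-1,\dots,1$ determine those of $v$.

Encode a string $u$ by $\bar u=\sum_ju_j4^{-j}$. If $u$ begins with a string $s$, then $|\bar u-\bar s|\le\frac134^{-|s|}$. If $|s|\le|u|$ and $u$ does not begin with $s$, then $|\bar u-\bar s|\ge\frac234^{-|s|}$. Hence

$$\phi_{ab}(u,v)=16^{|a|+1}(\bar u-\bar a)^2+16^{|b|+1}(\bar v-\bar b)^2$$

is at most $2/9$ on $C_{ab}$ and at least $4/9$ elsewhere. It is also an affine function of $q(u,v)=(\bar u,\bar u^2,\bar v,\bar v^2)\in\mathbb R^4$.

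Fix an integer $r$ with $1\le r\le D/4$. The candidate prototypes are the $4^{rL}$ points

$$\big(q(u^1,v^1),\dots,q(u^r,v^r)\big)\in\mathbb R^{4r}\subseteq\mathbb R^D,$$

each listed with both labels. For $i\in[r]$ and $(a,b)\in\mathcal I$, let $w$ be the linear part of $\phi_{ab}(u^i,v^i)$ as a function of the candidate, and put $x_{iab}=-Tw$. Note that $\|y+Tw\|^2=\|y\|^2+2T\langle w,y\rangle+T^2\|w\|^2$. So for large $T$, every candidate with $(u^i,v^i)\in C_{ab}$ is closer to $x_{iab}$ than every candidate without this property.

Given $f_1,\dots,f_r$, choose $2^L$ positive prototypes whose $i$th components run through $N_{f_i}$, for each $i$. Choose $2^L$ negative prototypes in the same way from the sets $N_{1-f_i}$. By (10), the point $x_{iab}$ receives the label $+1$ exactly when $f_i(a,b)=0$. Thus compression sets of size $2^{L+1}$, taken from $2\cdot4^{rL}$ examples, shatter $rL2^{L-1}$ points.

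Now set

$$\ell=\lfloor\tfrac12\log_2(n/k)\rfloor,\qquad L=\min\{\lfloor\log_2k\rfloor-1,\ \ell\},\qquad r=\min\{\lfloor D/4\rfloor,\lfloor\ell/L\rfloor\}.$$

Then $\Lambda\lesssim rL\le\ell$. Take $\lfloor k/2^{L+1}\rfloor$ translates of the configuration, so far apart that they do not interact. Together they use at most $(k/4)\cdot2\cdot4^\ell\le n$ examples, and they shatter at least $krL/8$ points. Hence $d_\rho(n)\gtrsim k\Lambda$.

The upper bound on the rates follows from Proposition 1. If $\Lambda$ exceeds a suitable numerical constant, then $d_\rho(n)\ge2k$ and Corollary 4 gives the lower bound. Otherwise, since $n/k\ge c$ is large, $D\log k$ is bounded by that constant. Then $k$ is bounded and the claimed rate is $\asymp n^{-1/2}$, so the lower bound follows from Theorem 5 after enlarging $c$. ∎

## 5 Order-Dependent Schemes

An order-dependent reconstruction function acts on sequences of at most $k$ examples. It generates the class

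$$\mathcal H_\rho(z_1,\dots,z_n)=\{\rho(z_{i_1},\dots,z_{i_{k'}}):k'\le k,\ i_1,\dots,i_{k'}\in[n]\}.$$

We define $d_\rho(n)$ and the three rates from this class. The counting bound (3) becomes $d_\rho(n)\le k\log_2(n+1)$, and the characterization is unchanged.

**Theorem 13.** *Proposition 1, Theorems 2, 3, 5, 9 and 10, and Corollaries 4 and 6 hold for order-dependent reconstruction functions.*

*Proof.* The arguments of Section 2 use three structural facts. The generated class is nonempty and does not depend on the order of the sample. It can only grow when examples are added. Each of its members is already generated by at most $k$ of the examples. All three facts hold here.

In the proof of Theorems 2 and 3, take $S_\sigma$ to be the set of indices in a sequence realizing $\sigma$. Lemma 7 does not require these sets to be distinct. The inequality $d\le n$ follows from $d\le k\log_2(n+1)$ and $n\ge c_\delta k\ln(ek)$. The same counting bound replaces (3) in Corollary 6.

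Finally, regard the schemes of Section 3 as order-dependent schemes that ignore the order. A sequence with a repeated example gives the constant classifier, so the generated classes are the same as before. ∎

The order-dependent scheme of Hanneke and Kontorovich (2018) has $d_\rho(n)\asymp k\log n$. Their lower bound $\sqrt{k\log(n)/n}$, stated for $n\ge ck\log n$, is therefore a special case of Theorem 13.

This larger logarithm also occurs geometrically. The *midpoint* scheme splits its input into consecutive pairs, discarding a last unpaired example. It replaces each pair by its midpoint, labeled as the second member, and applies the nearest neighbor rule.

**Theorem 14.** *For the midpoint scheme with $D\ge4$, $k\ge8$ and $n\ge ck\ln(ek)$, the three rates are*

$$\asymp\sqrt{\frac{k\min\{D\log k,\ \log n\}}n}.$$

*Proof.* Counting and the Goldberg–Jerrum bound give $d_\rho(n)\lesssim k\min\{D\log k,\log n\}$.

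Pairing each example with itself recovers the nearest neighbor scheme of size $\lfloor k/2\rfloor$. By the proof of Theorem 12, $d_\rho(n)\gtrsim k\min\{D\log k,\log(n/k)\}$.

For a second lower bound, use the construction from that proof with $r=1$ and $L=\lfloor\log_2k\rfloor-2$. The candidate $q(u,v)$ is the midpoint of $2(\bar u,\bar u^2,0,0)$ and $2(0,0,\bar v,\bar v^2)$. Listed with both labels, these points make up only $2^{L+2}\le k$ examples. The $2^{L+1}$ prototypes are described by a sequence of length $2^{L+2}\le k$. Hence $d_\rho(n)\ge L2^{L-1}\gtrsim k\log k$.

Averaging the two lower bounds gives $d_\rho(n)\gtrsim k\min\{D\log k,\log n\}$. We conclude as in the last paragraph of the proof of Theorem 12, using Theorem 13. ∎
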